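# Minimax Rates for Reward-Free Exploration with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free exploration, an agent must collect its data before it learns its task. Suppose the total reward is at most one and a function class $\mathcal F$ contains all one-step expectations. The best known sample complexity is then $\tilde O(H^2\dim(\mathcal F)\log N_{\mathcal F}/\epsilon^2)$, where $\dim(\mathcal F)$ is the generalized eluder dimension and $N_{\mathcal F}$ is the covering number. This bound has one more factor of the horizon $H$ than the rates for tabular problems and for known rewards. We prove that the extra factor is necessary, by a lower bound that matches in all four parameters. For convex classes, which include linear MDPs, we then remove the covering number. A new algorithm needs $\tilde O(H^2\dim(\mathcal F)\log A/\epsilon^2)$ episodes with $A$ actions, at every accuracy, and this rate is also optimal. In particular, for high-dimensional linear MDPs with linear rewards in $[0,1]$, the minimax rate is $\tilde\Theta(H^4d\log A/\epsilon^2)$.

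## 1 Introduction

A reinforcement learning (RL) agent is often asked to solve a task that is specified only after it has explored. Jin et al. (2020a) formalized this as *reward-free exploration* (RFE). The agent first collects episodes without seeing any reward. It is then given a reward function and must return a near-optimal policy with no further interaction.

Normalize the total reward of an episode to be at most one. In a tabular MDP, a reward that is fixed in advance but revealed late costs nothing in the leading term. About $HSA/\epsilon^2$ episodes suffice, just as when the reward is known (Li et al., 2024; Ridel & Cohen, 2026).

With function approximation a gap has remained. Zhang et al. (2024) obtained $\tilde O(H^2\dim(\mathcal F)\log N_{\mathcal F}/\epsilon^2)$ by combining an uncertainty-aware intrinsic reward with variance-weighted regression. When the reward is known, variance weighting gives a leading term that is linear in $H$ (Agarwal et al., 2023; Zhao et al., 2024). The known reward-free lower bound is also linear in $H$ (Hu et al., 2023). This leaves the following question.

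> *How many episodes does reward-free exploration with function approximation require, and is the second factor of $H$ real?*

We determine the rate whenever the dimension is large compared with the horizon. Our contributions are as follows.

- **A matching lower bound.** Every algorithm needs $\tilde\Omega(H^2\dim(\mathcal F)\log N_{\mathcal F}/\epsilon^2)$ episodes (Theorem 5.4). This holds for every $\epsilon$ below an absolute constant, provided $H^6\lesssim\log N_{\mathcal F}\lesssim\dim(\mathcal F)/H^5$. In the hard instances some transitions give low-variance measurements, but the learner cannot tell which ones until the reward arrives.
- **A better upper bound for convex classes.** Our algorithm, `MU-RFE`, uses $\tilde O(H^2\dim(\mathcal F)\log A/\epsilon^2)$ episodes (Theorem 5.1). The bound involves no covering number, no dependence on the number of states, and no lower-order term. For linear MDPs the algorithm runs in polynomial time.
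- **The minimax rate for linear MDPs.** The lower bound also matches `MU-RFE`. For large $d$ it does so in the standard model, where the rewards are linear and lie in $[0,1]$ at each stage. The rate there is $\tilde\Theta(H^4d\log A/\epsilon^2)$, whereas the tabular rate is $\tilde\Theta(H^3SA/\epsilon^2)$.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $[x]_a^b$ for the projection of $x$ onto $[a,b]$. The letters $c,C$ denote absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the horizon, the dimension, $1/\epsilon$, $1/\delta$, $\log N_{\mathcal F}$ and $\log A$.

## 2 Related Work

**Table 1.** Number of episodes multiplied by $\epsilon^2$, for total reward at most one, with logarithms omitted. Multiply by $H^2$ for rewards in $[0,1]$ at each stage. Earlier upper bounds show leading terms only. Rows marked † are stated for all rewards of a class simultaneously, which is stronger than Definition 3.2.

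| Setting | Reference | Type | Bound |
|---|---|---|---|
| Tabular | Li et al. (2024); Ridel & Cohen (2026) | upper | $HSA$ |
| Linear MDP | Wang et al. (2020a)† | upper | $H^4d^3$ |
| | Wagenmaker et al. (2022)† | upper | $H^3d^2$ |
| | Hu et al. (2023)† | upper | $H^2d^2$ |
| | Hu et al. (2023), with $\log A\asymp d$ | lower | $Hd^2$ |
| | **Theorems 5.1 and 5.4** | **both** | $H^2d\log A$ |
| Convex class | **Theorems 5.1 and 5.4** | **both** | $H^2\dim(\mathcal F)\log A$ |
| General class | Zhang et al. (2024)† | upper | $H^2\dim(\mathcal F)\log N_{\mathcal F}$ |
| | **Theorem 5.4** | **lower** | $H^2\dim(\mathcal F)\log N_{\mathcal F}$ |

**RL with general function approximation.** The eluder dimension is due to Russo & Van Roy (2013), and the closure assumption that we use is due to Wang et al. (2020b). Agarwal et al. (2023) introduced the generalized eluder dimension. They and Zhao et al. (2024) obtained optimal leading terms for known rewards. These analyses cover a class of bonus functions, which produces large lower-order terms; see Zhao et al. (2026) for a recent bound in linear MDPs.

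**Reward-free exploration.** In tabular MDPs, a guarantee for all rewards at once costs an extra factor $S$ (Jin et al., 2020a; Ménard et al., 2021; Ridel & Cohen, 2026). A guarantee for each fixed reward is also called task-agnostic or reward-agnostic (Zhang et al., 2020; Li et al., 2024). Chen & Zhang (2026) treat several known rewards. Beyond the linear results in Table 1, Kong et al. (2021), Chen et al. (2022) and Xie et al. (2023) study nonlinear classes. Kayal et al. (2025) avoid covering value functions in kernel MDPs, at the price of a higher power of $H$.

**Techniques.** Our arguments draw on the following earlier ideas.

- The exploration update is a variant of the reward-weighted update of Dayan & Hinton (1997). Policy optimization and online learning were used to build policy covers by Agarwal et al. (2020) and Ridel & Cohen (2026).
- The prediction weights come from the theory of linear estimation over convex classes (Donoho, 1994).
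- The planning phase adapts truncated variance-reduced value iteration (Jin et al., 2024).
- The lower bound combines the paired perturbation of Paninski (2008), unique-path graphs in the style of Behrend (1946) and Hesse (2003), and Assouad's method.

## 3 Problem Setup

### 3.1 Time-Inhomogeneous Episodic MDPs

An MDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a horizon $H$, an initial distribution $\mu$, and kernels $\mathbb P_1,\dots,\mathbb P_H$. We write $z=(s,a)$ and $[\mathbb P_hV](z)=\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}V(s')$. For a reward $r=\{r_h\}$, the value of a policy $\pi$ is $V_h^\pi$ and the optimal value is $V_h^*$. All value functions vanish at stage $H+1$.

**Assumption 3.1.** Rewards are nonnegative and sum to at most one along every possible trajectory, from any state and stage.

### 3.2 Reward-Free Exploration

We use the learnability criterion of Zhang et al. (2024, Definition 3.2).

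**Definition 3.2.** An algorithm *$(\epsilon,\delta)$-learns* a family of MDPs with $K$ episodes if the following holds for every MDP in the family and every reward $r$ satisfying Assumption 3.1. The algorithm collects at most $K$ episodes without seeing $r$ and then receives $r$. With probability at least $1-\delta$, it returns a policy $\pi$ with
$$\mathrm{SubOpt}(\pi):=\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^\pi(s)]\le\epsilon .$$

### 3.3 General Function Approximation

The learner knows classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,1]$, for $h\in[H]$.

**Assumption 3.3 (Closure).** $\mathbb P_hV\in\mathcal F_h$ for every $V:\mathcal S\to[0,1]$.

The assumption covers second moments, since $V^2$ is also admissible. Zhang et al. (2024) place an arbitrary reward inside the expectation. Read literally, that would put every function into $\mathcal F_h$. We therefore keep the reward, which is known at planning time, outside the class.

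**Definition 3.4.** Fix $\lambda>0$. For a list $Z=(z_1,\dots,z_n)$, the *uncertainty* at $z$ is
$$u_h(z;Z)=\min\Big\{1,\ \sup_{f,f'\in\mathcal F_h}\frac{(f(z)-f'(z))^2}{\sum_{i}(f(z_i)-f'(z_i))^2+\lambda}\Big\}.$$
The *generalized eluder dimension* is
$$\dim_{\lambda,n}(\mathcal F_h)=\sup_{z_1,\dots,z_n}\sum_{i=1}^nu_h(z_i;z_1,\dots,z_{i-1}),\qquad \dim_{\lambda,n}(\mathcal F)=\frac1H\sum_h\dim_{\lambda,n}(\mathcal F_h).$$
The *covering number* $N_{\mathcal F}(\eta)$ is the maximum over $h$ of the sup-norm $\eta$-covering number of $\mathcal F_h$.

This is the dimension of Agarwal et al. (2023) with all weights equal to one. If $Z$ is a set of episodes, then $u_h(z;Z)$ refers to its stage-$h$ pairs. Adding data never increases $u_h$. We say that $\mathcal F$ has *dimension $\tilde O(d)$* if $\dim_{\lambda,n}(\mathcal F)\le d\,\mathrm{polylog}(2+n/\lambda)$ for all $\lambda$ and $n$.

In a *linear MDP* (Jin et al., 2020b) there are known features $\phi_h(z)\in\mathbb R^d$ with $\|\phi_h(z)\|_2\le1$. For each $V:\mathcal S\to[0,1]$ we have $\mathbb P_hV=\langle\phi_h,w\rangle$ for some $w$ with $\|w\|_2\le\sqrt d$. The $[0,1]$-valued functions of this form are a convex class. By the elliptical potential lemma (Abbasi-Yadkori et al., 2011), this class and all its subclasses satisfy $\dim_{\lambda,n}=O(d\log(2+n/\lambda))$.

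## 4 Algorithm

In this section each $\mathcal F_h$ is convex. Convexity lets us predict with a linear combination of observed targets.

**Lemma 4.1 (Prediction weights).** Let $\mathcal F_h$ be convex and satisfy Assumption 3.3, and put $u=u_h(z;Z)$. If $u<1$, there are weights $c_i=c_{h,i}(z;Z)$ such that
$$\sum_ic_i^2\le u\qquad\text{and}\qquad\Big|f(z)-\sum_ic_if(z_i)\Big|\le\sqrt{\lambda u}\quad\text{for all }f\in\mathcal F_h .$$
If $u=1$, set $c=0$. In both cases the error is at most $u+\lambda$.

A *batch* consists of $n$ independent episodes of one policy. We write $z_h^i=(s_h^i,a_h^i)$ for the stage-$h$ pair of episode $i$.

---

**Algorithm 1: `MU-RFE` (multiplicative-update reward-free exploration)**

**Input:** $\lambda,n,L,T$. Let $\psi(x)=2-e^{-Lx}$, and let $\pi^1$ be the uniform policy.

**Phase I: Exploration.** For $t=1,\dots,T$:

1. Collect batches $Z^{t,1},\dots,Z^{t,L}$ with $\pi^t$. Set $\bar u_h^t(z)=\max_{l}u_h(z;Z^{t,l})$ and $\rho_h^t=\min\{1,8L\bar u_h^t\}$.
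2. Collect $L$ more batches with $\pi^t$, and call their union $\mathcal D^t$. For each episode $i$ of $\mathcal D^t$, set $X_h^i=1-\prod_{h'=h}^H(1-\rho_{h'}^t(z_{h'}^i))$ and $X^i_{H+1}=0$.
3. If $u_h(z;\mathcal D^t)\le\bar u_h^t(z)$, set $\hat y_h^t(z)=\sum_ic_{h,i}(z;\mathcal D^t)X_{h+1}^i$. Otherwise set $\hat y_h^t(z)=0$.
4. Set $\hat Q_h^t=\rho_h^t+(1-\rho_h^t)\big(\max\{\hat y_h^t,-\tfrac1{2L}\}-\rho_h^t/4\big)$.
5. Update $\pi_h^{t+1}(a|s)\propto\pi_h^t(a|s)\,\psi(\hat Q_h^t(s,a))$.

Then collect datasets $\mathcal E^1,\dots,\mathcal E^{2T}$. Each is a union of $L$ batches. Each batch uses its own policy, drawn uniformly from $\pi^1,\dots,\pi^T$.

**Phase II: Planning.** Given $r$, set $V_h^0=0$ and $Q_h^0=r_h-\lambda$. For $j=1,\dots,2T$:

6. For all $h$, set $\Delta_h^j(s)=\big[\max_aQ_h^{j-1}(s,a)-V_h^{j-1}(s)\big]_0^{1/T}$ and $V_h^j=V_h^{j-1}+\Delta_h^j$. If $\Delta_h^j(s)>0$, set $\hat\pi_h(s)$ to a maximizing action.
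7. For all $h$, with $\Delta_{H+1}^j=0$, set
$$Q_h^j(z)=Q_h^{j-1}(z)+\sum_ic_{h,i}(z;\mathcal E^j)\,\Delta_{h+1}^j(s_{h+1}^i)-\tfrac2T\big(u_h(z;\mathcal E^j)+\lambda\big).$$

**Output:** $\hat\pi$, defined arbitrarily wherever it was never set.

---

### 4.1 Exploration Phase: Multiplicative Updates on an Uncertainty Reward

**Intrinsic reward.** Think of $\rho_h^t(z)$ as the probability that a visit to $z$ counts as a discovery. Then $X_h^i$ is the probability of a discovery from stage $h$ onward. These targets are Monte Carlo returns for a reward that was fixed before they were collected. No uniform convergence is needed to analyze them.

**Policy update.** The function $\psi$ is concave, so the logarithms of the update factors telescope along any comparison policy. Estimation noise then costs only its variance, and the intrinsic reward pays for that cost. The number of rounds $T$ depends on the dimension only through a logarithm.

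### 4.2 Planning Phase: Value Iteration with Small Increments

Using separate episodes for each stage would cost another factor of $H$. Instead, each dataset $\mathcal E^j$ serves all stages at once. It estimates only the latest increment $\Delta^j$, which is determined by earlier datasets. Each increment is at most $1/T$, so the errors form a martingale with small steps.

## 5 Theoretical Results

We first bound the suboptimality of `MU-RFE`.

**Theorem 5.1.** Let each $\mathcal F_h$ be convex and satisfy Assumption 3.3. Fix $\lambda,\delta\in(0,1)$ and an integer $n$ with $n\lambda\ge\dim_{\lambda,n}(\mathcal F)$. For a large enough constant $C$, set
$$L=\Big\lceil C\log\frac{2n\log(2A)}{\lambda\delta}\Big\rceil,\qquad T=\Big\lceil\frac{\log A+L}{\lambda}\Big\rceil .$$
Then `MU-RFE` uses $4TLn$ episodes. For every reward satisfying Assumption 3.1, with probability at least $1-\delta$,
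$$\mathrm{SubOpt}(\hat\pi)=O(L^3H\lambda).$$

Taking $\lambda=\tilde\Theta(\epsilon/H)$ and $n=\tilde\Theta(d/\lambda)$ gives the sample complexity.

**Corollary 5.2.** If $\mathcal F$ is convex and has dimension $\tilde O(d)$, then for every $\epsilon\in(0,1]$, `MU-RFE` $(\epsilon,\delta)$-learns with $\tilde O(H^2d\log A/\epsilon^2)$ episodes.

For classes that need not be convex, we use the rate of Zhang et al. (2024). Appendix A.3 gives a short proof in our setting, with no lower-order term, in the style of Jin et al. (2021) and Xie et al. (2023). We do not claim this rate as new.

**Proposition 5.3.** Under Assumption 3.3, there is an algorithm that explores for $K$ episodes and has the following guarantee. For every reward satisfying Assumption 3.1, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)=O\Big(H\sqrt{\dim_{1,K}(\mathcal F)\,\log\big(2KHN_{\mathcal F}(1/K)/\delta\big)/K}\Big).$$

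Our main result is that neither bound can be improved.

**Theorem 5.4 (Lower bound).** Let $H\ge5$ and $0<\epsilon\le2^{-12}$. Let $k\ge1$ and $d$ be integers such that
$$\text{(a)}\quad d\ge CH^5(H+k)\qquad\text{or}\qquad\text{(b)}\quad d\ge(Hk/\epsilon)^C .$$
There is a finite family of pairs (MDP, reward) with the following properties. The MDPs are finite and linear, share one $d$-dimensional feature map, and have at most $2^kd$ actions. The rewards satisfy Assumption 3.1. Every algorithm that explores for
$$K\le c\,\frac{H^2\,d\,k}{\epsilon^2}$$
episodes has $\mathrm{SubOpt}>\epsilon$ with probability more than $1/4$ on some pair. Moreover:

- In case (a), the family can be chosen so that one class $\mathcal F$ satisfies Assumption 3.3 for all its MDPs, with
$$\dim_{\lambda,n}(\mathcal F)=O(d\log(2+n/\lambda)),\qquad\log N_{\mathcal F}(\eta)=O((H^6+k)\log(d/\eta))\quad\text{for }\eta\le1 .$$
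- In case (b), it can be chosen so that the rewards are linear in the features and lie in $[0,1/H]$.

The algorithm in Theorem 5.4 may know the family, and it may return a randomized, history-dependent policy.

**Corollary 5.5 (Minimax rates).** Let $H\ge5$ and $\delta=1/4$.

1. Let $\epsilon\le2^{-12}$ and $H^6\le k\le cd/H^5$. Over classes with dimension $\tilde O(d)$ and $\log N_{\mathcal F}(\eta)\le k\,\mathrm{polylog}(d/\eta)$, the minimax sample complexity is $\tilde\Theta(H^2dk/\epsilon^2)$.
2. Let $\epsilon\le2^{-12}$, $A\ge d^2$ and $d\ge CH^5(H+\log_2A)$. Over linear MDPs, and over convex classes of dimension $\tilde O(d)$, it is $\tilde\Theta(H^2d\log A/\epsilon^2)$.
3. Let $\epsilon\le2^{-12}H$, $A\ge d^2$ and $d\ge(H^2\log_2A/\epsilon)^C$. Over linear MDPs with linear rewards in $[0,1]$ at each stage, it is $\tilde\Theta(H^4d\log A/\epsilon^2)$.

*Proof.* Part 1 combines Proposition 5.3 with Theorem 5.4(a). For parts 2 and 3, combine Corollary 5.2 with Theorem 5.4 for $k=\lfloor\log_2(A/d)\rfloor$, duplicating actions if necessary. In part 3, first divide the rewards and $\epsilon$ by $H$. ∎

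**Remark 5.6 (Why variance weighting cannot help).** In the hard instance, each relevant parameter can be measured through about $H$ different transitions. Under the true reward, one of them has value variance about $1/H$, and the others have constant variance. An agent that knows the reward uses the first one. Without the reward, the transitions are indistinguishable until a next state repeats. So only a $1/H$ fraction of the measurements are of the low-variance kind, and no later reweighting can change that.

**Remark 5.7 (Computation).** The proof of Theorem 5.1 uses only three properties of $u_h$: it decreases with data, it satisfies Lemma 4.1, and it obeys the sum bound of Definition 3.4. In a linear MDP, let $\Lambda=\frac\lambda dI+\sum_i\phi_h(z_i)\phi_h(z_i)^\top$. All three properties hold for
$$u=\min\{1,\phi_h(z)^\top\Lambda^{-1}\phi_h(z)\},\qquad c_i=\phi_h(z_i)^\top\Lambda^{-1}\phi_h(z)\quad(\text{when }u<1).$$
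With these choices `MU-RFE` needs only ridge regression. Its policies can be evaluated at any state in time polynomial in $d$, $H$, $A$, $1/\epsilon$ and $\log(1/\delta)$.

**Remark 5.8 (Scope).** Corollary 5.2 extends to a finite set $\mathcal R$ of rewards at a cost polylogarithmic in $|\mathcal R|$. It cannot hold for all rewards at once, because of the tabular lower bound of Jin et al. (2020a). Our lower bounds apply to that stronger criterion as well. The rewards in Theorem 5.4(a) come from a set whose log-cardinality is much larger than $k$. Part 1 of Corollary 5.5 therefore concerns bounds that do not charge for the complexity of the reward set, such as that of Zhang et al. (2024).

## 6 Conclusion

With function approximation, reward-free exploration costs a full factor of $H$ more than the tabular rate suggests. The rate $H^2\dim(\mathcal F)\log N_{\mathcal F}/\epsilon^2$ is optimal for general classes. For convex classes, $\log N_{\mathcal F}$ can be replaced by $\log A$, and the resulting rate is again optimal.

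Our lower bounds do not cover two regimes. The first is where $\log N_{\mathcal F}$ or $\log A$ is within a factor $H^5$ of the dimension. The second is that of linear rewards with $\epsilon\to0$ at fixed $d$. The paper is theoretical, and we have not evaluated `MU-RFE` empirically.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Agarwal, A., Henaff, M., Kakade, S., and Sun, W. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.
- Agarwal, A., Jin, Y., and Zhang, T. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.
- Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- Chen, J., Modi, A., Krishnamurthy, A., Jiang, N., and Agarwal, A. On the statistical efficiency of reward-free exploration in non-linear RL. *NeurIPS*, 2022.
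- Chen, Z. and Zhang, Z. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- Dayan, P. and Hinton, G. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- Donoho, D. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
- Hesse, W. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- Hu, P., Chen, Y., and Huang, L. Towards minimax optimal reward-free reinforcement learning in linear MDPs. *ICLR*, 2023.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020a.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020b.
- Jin, C., Liu, Q., and Miryoosefi, S. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
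- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. Truncated variance reduced value iteration. *NeurIPS*, 2024.
- Kayal, A., Vakili, S., Toni, L., and Bernacchia, A. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*, 2025.
- Kong, D., Salakhutdinov, R., Wang, R., and Yang, L. F. Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203, 2021.
- Li, G., Yan, Y., Chen, Y., and Fan, J. Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*, 2024.
- Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- Ridel, O. and Cohen, A. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
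- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- Wagenmaker, A., Chen, Y., Simchowitz, M., Du, S. S., and Jamieson, K. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
- Wang, R., Du, S. S., Yang, L. F., and Salakhutdinov, R. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020a.
- Wang, R., Salakhutdinov, R., and Yang, L. F. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*, 2020b.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Zhang, J., Zhang, W., Zhou, D., and Gu, Q. Uncertainty-aware reward-free exploration with general function approximation. *ICML*, 2024.
- Zhang, X., Ma, Y., and Singla, A. Task-agnostic exploration in reinforcement learning. *NeurIPS*, 2020.
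- Zhao, H., He, J., and Gu, Q. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. *NeurIPS*, 2024.
- Zhao, Q., Di, Q., He, J., Zhao, H., Ji, K., and Gu, Q. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

## Appendix A. Proof of Theorems in Section 5

### A.1 Proof of Theorem 5.1

We may assume $\lambda\le1/(4LH)$, since otherwise the bound is trivial. Then $T\ge H$. For large $C$, the choice of $L$ ensures
$$e^{-L/2}\le\lambda,\qquad\log(2/\delta)\le L,\qquad p:=8T(3/4)^L\le\frac{\delta\lambda}{2n}.$$

Fix the reward and a deterministic optimal policy $\pi^*$. Given $(h,s)$, write $z^*=(s,\pi_h^*(s))$.

Let $U_h^t(s)\in[0,1]$ be the expectation of $X_h$ under $\pi^t$ given $s_h=s$. Put $y_h^t=\mathbb P_hU_{h+1}^t$. Then
$$U_h^t(s)=\sum_a\pi_h^t(a|s)\,\big[\rho_h^t+(1-\rho_h^t)y_h^t\big](s,a).\tag{1}$$

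Let $\Psi=\log_2\psi$. On $[-\frac1{2L},\infty)$ this function is increasing, concave and $7L$-Lipschitz. It satisfies $\Psi(0)=0$, $\Psi\le1$ and $\Psi(1/2)\ge1-\lambda$. Define
$$\Phi_h=\frac1T\sum_{t=1}^T\Psi(U_h^t),\qquad q_h(z)=\text{a median of }\rho_h^1(z),\dots,\rho_h^T(z).$$

**Lemma A.1.** For each fixed $(h,s)$, the following statements hold together with probability at least $1-p$.

- **(G1)** $\min\{1,\ q_h(z^*)+4[\mathbb P_h\Phi_{h+1}](z^*)\}\le4\Phi_h(s)+72L\lambda$.
- **(G2)** $Q_h^j(s,a)\le[r_h+\mathbb P_hV_{h+1}^j](s,a)$ for all $a$ and all $0\le j\le2T$.
- **(G3)** $Q_h^j(z^*)\ge[r_h+\mathbb P_hV_{h+1}^j](z^*)-8q_h(z^*)-10\lambda$ for all $0\le j\le2T$.

Call $(h,s)$ *good* if (G1)–(G3) hold, and *bad* otherwise. The next lemma takes the place of a union bound over states.

**Lemma A.2.** With probability at least $1-\delta/2$, every policy visits a bad state with probability at most $4H\lambda$.

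**Lemma A.3.** With probability at least $1-\delta/2$, we have $\mathbb E_\mu\Phi_1\le113L^3H\lambda$.

*Proof of Theorem 5.1.* Work on the events of Lemmas A.2 and A.3. Let $\beta_h^\pi(s)$ be the probability that $\pi$, started from $(h,s)$, visits a bad state.

*Step 1: the output achieves the planned value.* The iterates $V_h^j$ increase with $j$ and lie in $[0,2]$. Suppose that $(h,s)$ is good and $V_h^{2T}(s)>0$. Let $j$ be the last iteration at which $V_h(s)$ increased, and let $\hat z=(s,\hat\pi_h(s))$. By (G2),
$$V_h^{2T}(s)=V_h^j(s)\le Q_h^{j-1}(\hat z)\le[r_h+\mathbb P_hV_{h+1}^{2T}](\hat z).$$
Backward induction on $h$ gives
$$V_h^{2T}\le V_h^{\hat\pi}+2\beta_h^{\hat\pi}.\tag{2}$$

*Step 2: the planned value is large.* Set $G_{H+1}=0$. Set $G_h(s)=1$ at bad states, and at good states set
$$G_h(s)=\min\{1,\ 8q_h(z^*)+10\lambda+[\mathbb P_hG_{h+1}](z^*)\}.$$
Let $\eta_h^j=[1-(j+h-H)/T]_0^1$. We show by induction on $j$ that
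$$V_h^j\ge V_h^*-G_h-\eta_h^j .\tag{3}$$
This holds at $j=0$, since $\eta_h^0=1$ for $h\le H$. It also holds at stage $H+1$ and wherever $G_h(s)=1$.

In the remaining case $(h,s)$ is good. Line 6 gives
$$V_h^j(s)\ge\min\{V_h^{j-1}(s)+1/T,\ Q_h^{j-1}(z^*)\}.$$
The first term satisfies (3) because $\eta_h^{j-1}-1/T\le\eta_h^j$. For the second, use (G3), the induction hypothesis and $\eta_{h+1}^{j-1}=\eta_h^j$:
$$Q_h^{j-1}(z^*)\ge[r_h+\mathbb P_h(V_{h+1}^*-G_{h+1})](z^*)-\eta_h^j-8q_h(z^*)-10\lambda=V_h^*(s)-G_h(s)-\eta_h^j .$$
This proves (3). Since $T\ge H$, we have $\eta_1^{2T}=0$.

*Step 3: bounding $G$.* At a good state, (G1) gives
$$\min\{1,\ 8q_h(z^*)+32[\mathbb P_h\Phi_{h+1}](z^*)\}\le32\Phi_h(s)+576L\lambda .$$
Backward induction therefore gives
$$G_h\le32\Phi_h+586L\lambda(H-h+1)+\beta_h^{\pi^*}.$$
Combining this with (2) and (3),
$$\mathrm{SubOpt}(\hat\pi)\le32\,\mathbb E_\mu\Phi_1+586LH\lambda+12H\lambda=O(L^3H\lambda).\qquad∎$$

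### A.2 Proof of Theorem 5.4

Set
$$m=\Big\lfloor\frac{H-2}3\Big\rfloor\ge\frac H7,\qquad\alpha=\frac1{4m},\qquad\gamma=\frac{1024\,\epsilon}m\le\alpha .$$
The integers $R$, $I$ and $Y$ are chosen below.

**States and actions.** The set of *blocks* is $\mathcal B=[R]\times\mathbb Z_{m^2}\times\mathbb Z_{m^3}$. The first coordinate of a block is its *copy*, and the other two are its *position*. A *tag* is a pair $(x,\sigma)\in[Y]\times\{\pm1\}$.

From a fixed initial state, the agent chooses a starting block. It then makes up to $m$ moves. A *move* is a triple $(g,i,v)$, consisting of a direction $g\in\{0,\dots,m-1\}$, an arm $i\in[I]$ and a vector $v\in\{\pm1\}^k$. From block $b$, this move leads to block $b'=b+(0,g,g^2)$ together with a random tag. The state consists of the current block and tag.

Instead of moving, the agent may *exit* to an absorbing sink. It must exit after move $m$. Surplus actions duplicate existing ones.

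**Hidden parameters.** These are a start $b_0^*\in\mathcal B$, a direction $g^*$, an arm $i^*$, and, for each $j\in[m]$, vectors $\theta_j\in\{\pm1\}^k$ and $\xi_j\in\{\pm1\}^Y$. All are drawn independently and uniformly. The *track* consists of the blocks $b_j^*=b_0^*+j(0,g^*,g^{*2})$.

**Transitions.** If move $j$ is $(g,i,v)$ and lands in block $b'$, the new tag equals $(x,\sigma)$ with probability $(1+\kappa\,\sigma\xi_j(x))/(2Y)$, where
$$\kappa=\mathbb 1\{b'=b_j^*\}\Big(-(1-2\alpha)\,\mathbb 1\{g=g^*\}+\gamma\,\mathbb 1\{i=i^*\}\frac{\langle v,\theta_j\rangle}k\Big).\tag{4}$$
Call the tag *marked* if $\sigma=\xi_j(x)$. This has probability $(1+\kappa)/2$. On entering $b_j^*$, that probability is within $\gamma/2$ of $\alpha$ when $g=g^*$. It is within $\gamma/2$ of $1/2$ for every other direction.

**Rewards.** Choosing the start $b_0^*$ pays $1/2$. Exiting after move $j\ge1$, from a block with the same position as $b_j^*$, pays $1/2$ if the tag is marked. It pays $1/4$ if the tag is unmarked and $j=m$. Nothing else pays. This completes the instance for case (a).

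**Modification for case (b).** We spread the payments over time.

- After choosing its start, the agent waits there for $m$ stages. It receives $1/H$ per stage if the start is $b_0^*$.
- An exit pays nothing at once. It leads to a sink that records the move number, the position and the tag, but not the copy.
- In each of the last $m$ stages, this sink pays $2/H$ times the original exit reward.

The construction uses $3m+2\le H$ stages and multiplies every return by $2m/H\ge1/4$.

**Features.** A move has the feature vector
$$\phi=\tfrac1{\sqrt2}\big(e_{b',g},\ e_{b',i}\otimes v/\sqrt k\big)\in\mathbb R^{|\mathcal B|m}\times\mathbb R^{|\mathcal B|Ik}.$$
Every other transition is deterministic. Its feature is the unit vector indexed by its next state, in coordinates not used by the moves of that stage. In case (b) the rewards are linear in these features.

By (4), for every $V:\mathcal S\to[0,1]$ the function $\mathbb P_hV$ restricted to moves has the form
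$$w_{b',g}+\mathbb 1\{(b',i)=(b^\circ,i^\circ)\}\,\langle v,\vartheta\rangle/k,\qquad w_{b',g}\in[0,1],\quad\vartheta\in[-1,1]^k,\tag{5}$$
for some block $b^\circ$ and arm $i^\circ$. Let $S_0$ be the number of sinks. The squared norm of the coefficient vector is at most $2|\mathcal B|m+2+S_0$. So the MDP is linear in dimension $d$ provided
$$Ik\ge3m\qquad\text{and}\qquad|\mathcal B|(m+Ik)+S_0\le d .\tag{6}$$
The number of actions is then at most $2^kd$.

**Choice of parameters.** Put
$$K_0=\frac{|\mathcal B|\,Ik^2}{168\gamma^2},\qquad Y=\big\lceil100m\,(100K_0/R)^2\big\rceil .$$

*Case (a).* Here $S_0=1$. Take $R=1$ and the largest $I$ allowed by the second inequality of (6). Then $|\mathcal B|Ik\ge d/2$ and $Ik\ge3m$.

At a stage with moves, let $\mathcal F_h$ consist of all $[0,1]$-valued functions that have the form (5) on moves and take a common value on exit and sink pairs. At the other stages, let it consist of all $[0,1]$-valued functions of the deterministic next state. This class satisfies Assumption 3.3. It is a subclass of the linear class, which gives the dimension bound. It is also a union of at most $d$ families, each with at most $m^6+k+1$ bounded parameters, which gives the covering bound.

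*Case (b).* Take $I=3m$. Then $K_0/R$ does not depend on $R$. Hence $Y$ and $S_0\le2m^6Y+1$ are bounded by a fixed power of $Hk/\epsilon$, and $S_0\le d/2$ for large $C$. Take the largest $R$ with $|\mathcal B|(m+Ik)\le d/2$. Then (6) holds and $|\mathcal B|Ik\ge d/6$.

In both cases, $K_0\ge cH^2dk/\epsilon^2$.

**From a policy to an estimator.** Define the *rehearsal* of a policy $\pi$ as follows. Simulate $\pi$ for as long as it starts at $b_0^*$ and moves in direction $g^*$. After each move, give it a uniformly random unmarked tag. Let $\hat\theta_j$ be the vector $v$ that it uses at move $j$. If it has left the track or exited by then, let $\hat\theta_j$ be the all-ones vector.

The rehearsal depends only on $\pi$, $b_0^*$, $g^*$ and $\xi$. Let $e(\pi)\in[0,1]$ be the fraction of the $mk$ coordinates on which $\hat\theta$ differs from $\theta$, averaged over the rehearsal.

**Lemma A.4.** Every policy satisfies $\mathrm{SubOpt}(\pi)\ge\gamma m\,e(\pi)/128$.

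**Lemma A.5.** If an algorithm explores for $K\le K_0$ episodes and returns $\hat\pi$, then $\mathbb E\,e(\hat\pi)\ge3/8-1/50$. The expectation includes the hidden parameters.

*Proof of Theorem 5.4.* Since $e\le1$, Lemma A.5 gives
$$\Pr\big(e(\hat\pi)>1/8\big)\ge\frac{3/8-1/50-1/8}{7/8}>\frac14 .$$
On this event, Lemma A.4 gives $\mathrm{SubOpt}(\hat\pi)>\gamma m/1024=\epsilon$. Some value of the hidden parameters therefore has failure probability above $1/4$. ∎

### A.3 Proof of Proposition 5.3

Take $\lambda=1$ and $\beta=C\log(2KHN_{\mathcal F}(1/K)/\delta)$. For simplicity we assume that the extrema below are attained. Solutions accurate to $1/K$ would change only the constants.

Write $\|g\|_{t,h}^2=\sum_{i<t}g(z_h^i)^2$. Let $\hat f_{t,h}[V]$ minimize $\sum_{i<t}(f(z_h^i)-V(s_{h+1}^i))^2$ over $f\in\mathcal F_h$. For a triple $w=(f,f',g)\in\mathcal F_h^3$, define
$$W_w(s)=\max_a\min\{1,\ |f-f'|(s,a)+g(s,a)\},$$
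with $W_{w_{H+1}}=0$.

**Exploration.** In episode $t$, choose triples $w_h^t=(f_h,f_h',g_h)$ that maximize $W_{w_1^t}(s_1^t)$ subject to
$$\|f_h-f_h'\|_{t,h}^2\le\beta,\qquad\big\|g_h-\hat f_{t,h}[W_{w_{h+1}^t}]\big\|_{t,h}^2\le\beta\qquad\text{for all }h .$$
Play the actions that attain the maxima defining $W_{w_h^t}$.

**Planning.** For $h=H,\dots,1$, set $\hat f_h=\hat f_{K+1,h}[\hat V_{h+1}]$ and $\hat V_h=\max_a\min\{1,r_h+\hat f_h\}$. Let $\hat\pi$ be greedy.

**Concentration.** Let $\mathcal V_h$ contain all functions $W_w$ and all functions $\max_a\min\{1,r_h+f\}$ with $f\in\mathcal F_h$. Since $r$ is fixed, $\mathcal V_h$ has a deterministic $3/K$-net of size at most $2N_{\mathcal F}(1/K)^3$.

Fix $f$ and $V$, and let $g=f-\mathbb P_hV$ and $\zeta_i=V(s_{h+1}^i)-[\mathbb P_hV](z_h^i)$. By Lemma C.1, with probability at least $1-\delta'$,
$$\sum_{i<t}g(z_h^i)\zeta_i\le\tfrac18\|g\|_{t,h}^2+\log(1/\delta')\qquad\text{for all }t .$$
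Take a union bound over the nets. Passing from the nets to the full classes changes each side by $O(1)$. The least squares fit satisfies $\|g\|_{t,h}^2\le2\sum_{i<t}g(z_h^i)\zeta_i$. Hence, with probability at least $1-\delta/3$,
$$\|\hat f_{t,h}[V]-\mathbb P_hV\|_{t,h}^2\le\beta\qquad\text{for all }t\le K+1,\ h\in[H],\ V\in\mathcal V_{h+1}.\tag{7}$$

**Sum of the optimistic values.** Put $u_h^t=u_h(z_h^t;z_h^1,\dots,z_h^{t-1})$. The constraints and (7) give
$$W_{w_h^t}(s_h^t)\le4\sqrt{\beta u_h^t}+[\mathbb P_hW_{w_{h+1}^t}](z_h^t).$$
Sum over $t$ and $h$, and apply the Cauchy–Schwarz and Azuma–Hoeffding inequalities. With probability at least $1-\delta/3$,
$$\sum_{t\le K}W_{w_1^t}(s_1^t)=O\Big(H\sqrt{\beta K\dim_{1,K}(\mathcal F)}\Big).$$

**Suboptimality.** Define $w_h^\circ=(\hat f_h,\ \mathbb P_h\hat V_{h+1},\ \mathbb P_hW_{w_{h+1}^\circ})$ by backward recursion. By (7), these triples are feasible in every episode. Hence $W_{w_1^\circ}(s_1^t)\le W_{w_1^t}(s_1^t)$.

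Backward induction shows that $V_h^*-\hat V_h\le W_{w_h^\circ}$ and $\hat V_h-V_h^{\hat\pi}\le W_{w_h^\circ}$. Thus $\mathrm{SubOpt}(\hat\pi)\le2\,\mathbb E_\mu W_{w_1^\circ}$. Finally, Hoeffding's inequality on the net of $\mathcal V_1$ gives, with probability at least $1-\delta/3$,
$$\mathbb E_\mu W_{w_1^\circ}\le\frac1K\sum_{t\le K}W_{w_1^\circ}(s_1^t)+O(\sqrt{\beta/K}).$$
Combining these bounds proves the proposition. ∎

## Appendix B. Proof of Lemmas in Section 4 and Appendix A

### B.1 Lemmas for the Upper Bound

*Proof of Lemma 4.1.* Let $u<1$. The set $\mathcal G=\mathcal F_h-\mathcal F_h$ is convex and symmetric. It contains $\mathcal F_h$, because $0=\mathbb P_h0\in\mathcal F_h$. By Definition 3.4, each $g\in\mathcal G$ satisfies
$$g(z)\le\sqrt u\,\Big(\sum_ig(z_i)^2\Big)^{1/2}+\sqrt{\lambda u}.$$
Equivalently,
$$\sup_{g\in\mathcal G}\ \min_{\|c\|_2\le\sqrt u}\Big(g(z)-\sum_ic_ig(z_i)\Big)\le\sqrt{\lambda u}.$$
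The objective is affine in each argument and the ball is compact. The minimax theorem therefore gives one $c$ that works for all $g$. Symmetry of $\mathcal G$ gives the absolute value. If $u=1$, the error is $f(z)\le1=u$. ∎

The next lemma describes one round of exploration. Note that $\hat Q_h^t\ge-\frac1{2L}$, so $\psi(\hat Q_h^t)\ge2-\sqrt e>0$.

**Lemma B.1.** Fix $t$, $h$ and $z$, and drop them from the notation. Condition on the earlier rounds, on the batches of line 1, and on the stage-$h$ pairs of $\mathcal D^t$. Then:

- **(i)** $\mathbb E\hat Q\le\rho+(1-\rho)y+\lambda$.
- **(ii)** If $u_h(z;\mathcal D^t)\le\bar u$, then $\mathbb E[1/\psi(\hat Q)]\le1/\psi(x)$, where $x=(1-\rho)y+\rho/2-\lambda$.

*Proof.* If $\rho=1$, then $\hat Q=1$ and both claims hold. If $u_h(z;\mathcal D^t)>\bar u$, then $\hat y=0\le y$ and (i) holds. So assume that $\rho=8L\bar u<1$ and $u_h(z;\mathcal D^t)\le\bar u$.

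Conditionally, the targets $X_{h+1}^i$ are independent and lie in $[0,1]$. Their means are $y_h^t(z_h^i)$, and $y_h^t\in\mathcal F_h$. Lemma 4.1 gives
$$|\mathbb E\hat y-y|\le\sqrt{\lambda\bar u}\le\frac{\lambda+\bar u}2,\qquad\mathbb E(\hat y-y)^2\le\frac{\bar u}4+\lambda\bar u\le\frac{\bar u}2 .$$

(i) For $a>0$ and real $b$ we have $(b-a)^+\le b^2/(4a)$. Since $y\ge0$, this gives
$$\max\{\hat y,-\tfrac1{2L}\}\le\hat y+\tfrac L2(\hat y-y)^2 .$$
The right side has expectation at most $y+\lambda/2+\bar u/2+L\bar u/4$, which is at most $y+\lambda+\rho/4$. Now apply line 4.

(ii) Let $\chi=1/\psi$ and $\tau=12L$. For $x'\ge-\frac1{2L}$, put $w=e^{-Lx'}\le\sqrt e$. Then
$$\frac{\chi''(x')}{|\chi'(x')|}=L\,\frac{2+w}{2-w}\le\tau .$$
So $\chi(x')$ is an increasing concave function of $e^{-\tau x'}$. By Jensen's inequality,
$$\mathbb E\chi(\hat Q)\le\chi\big(-\tau^{-1}\log\mathbb Ee^{-\tau\hat Q}\big).$$
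We have $\hat Q\ge\rho+(1-\rho)(\hat y-\rho/4)$. Hoeffding's lemma then gives
$$-\tau^{-1}\log\mathbb Ee^{-\tau\hat Q}\ge\rho+(1-\rho)\Big(y-\frac{\lambda+\bar u}2-\frac\rho4-\frac{\tau\bar u}8\Big)\ge x .$$
The last step uses $\bar u/2+\tau\bar u/8\le2L\bar u=\rho/4$. The claim follows because $\chi$ is decreasing. ∎

*Proof of Lemma A.1.* Fix $(h,s)$. Unless stated otherwise, functions of a pair are evaluated at $z^*$ and stage $h$.

*Step 1: comparing uncertainties across datasets.* Given $\pi^t$, let $\nu^t$ be a median of the random variable $u_h(z^*;Z)$, where $Z$ is a fresh batch from $\pi^t$. Each of the events $\bar u^t<\nu^t$ and $u_h(z^*;\mathcal D^t)>\nu^t$ has probability at most $2^{-L}$. So, except with probability $2T\cdot2^{-L}$,
$$u_h(z^*;\mathcal D^t)\le\nu^t\le\bar u^t\le\rho^t\qquad\text{for all }t .\tag{8}$$
At least half of the rounds have $\rho^t\le q$. Given (8), each batch of $\mathcal E^j$ therefore has uncertainty at most $q$ with probability at least $1/4$. So, except with a further probability $2T(3/4)^L$,
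$$u_h(z^*;\mathcal E^j)\le q\qquad\text{for all }j .\tag{9}$$

*Step 2: proof of (G1).* Let $N^t=\sum_a\pi_h^t(a|s)\,\psi(\hat Q_h^t(s,a))$ be the normalizer in line 5. By concavity of $\psi$, Lemma B.1(i) and (1), its conditional mean is at most $\psi(U_h^t(s)+\lambda)$.

Let $x^t=(1-\rho^t)y^t+\rho^t/2-\lambda$. By the preceding bound and Lemma B.1(ii), both products
$$\prod_t\frac{N^t}{\psi(U_h^t(s)+\lambda)}\qquad\text{and}\qquad\prod_{t:\,u_h(z^*;\mathcal D^t)\le\bar u^t}\frac{\psi(x^t)}{\psi(\hat Q^t)}$$
have expectation at most one. Except with probability $2e^{-L}$, both are at most $e^L$. Under (8), the second product runs over all $t$.

The update rule gives
$$\frac1A\prod_t\frac{\psi(\hat Q^t)}{N^t}=\pi_h^{T+1}(\pi_h^*(s)\,|\,s)\le1 .$$
Multiplying the three bounds and taking logarithms,
$$\frac1T\sum_t\big[\Psi(x^t)-\Psi(U_h^t(s)+\lambda)\big]\le\frac{\log A+2L}{T\log2}\le3\lambda .$$

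Put $a_t=[\mathbb P_h\Psi(U_{h+1}^t)](z^*)\in[0,1]$. The average of the $a_t$ is $\bar a=[\mathbb P_h\Phi_{h+1}](z^*)$. Concavity of $\Psi$, its Lipschitz bound and $\Psi(1/2)\ge1-\lambda$ give
$$\Psi(x^t)\ge(1-\rho^t)a_t+\rho^t-8L\lambda .$$
Therefore
$$\Phi_h(s)+18L\lambda\ge\bar a+\frac1T\sum_t\rho^t(1-a_t).$$

The last average is nonnegative. It is also at least $q(1/2-\bar a)$, because at least half of the rounds have $\rho^t\ge q$. So the right side is at least $1/4$ when $\bar a\ge1/4$, and at least $\bar a+q/4$ otherwise. Multiplying by four gives (G1).

*Step 3: proof of (G2) and (G3).* Fix any action $a$ and let $z=(s,a)$. Define
$$\zeta^j=T\Big(\sum_ic_{h,i}(z;\mathcal E^j)\Delta_{h+1}^j(s_{h+1}^i)-[\mathbb P_h\Delta_{h+1}^j](z)\Big),\qquad b^j=u_h(z;\mathcal E^j)+\lambda .$$
The function $T\Delta_{h+1}^j$ takes values in $[0,1]$. It is determined by $r$ and $\mathcal E^1,\dots,\mathcal E^{j-1}$.

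Condition on all data before $\mathcal E^j$ and on the stage-$h$ pairs of $\mathcal E^j$. The next states are then independent, with laws $\mathbb P_h(\cdot|z_h^i)$. Lemma 4.1 and Hoeffding's lemma give $\mathbb E\exp(\pm\zeta^j-2b^j)\le1$.

Apply Ville's inequality and a union bound over actions. Except with probability $2Ae^{-\lambda T}\le2e^{-L}$,
$$\Big|\sum_{l\le j}\zeta^l\Big|\le\lambda T+2\sum_{l\le j}b^l\qquad\text{for all }j\text{ and }a .$$
Unrolling line 7 gives
$$Q_h^j(z)=[r_h+\mathbb P_hV_{h+1}^j](z)+\frac1T\sum_{l\le j}\zeta^l-\lambda-\frac2T\sum_{l\le j}b^l .$$
This proves (G2). At $z^*$, by (9), the underestimate is at most
$$2\lambda+\frac4T\sum_{l\le2T}b^l\le10\lambda+8q ,$$
which proves (G3).

The failure probabilities of the three steps sum to at most $p$. ∎

*Proof of Lemma A.2.* For each $h$, choose deterministic pairs $z_{h,1},\dots,z_{h,n}$ greedily. Each new pair should have at least half of the largest possible uncertainty given its predecessors. Call the resulting list $Z_h$. By monotonicity of $u_h$,
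$$\sup_zu_h(z;Z_h)\le2\dim_{\lambda,n}(\mathcal F_h)/n .$$

Let $B_h$ be the set of bad states at stage $h$. For $h<H$, let $f_h=\mathbb P_h\mathbb 1_{B_{h+1}}\in\mathcal F_h$. Lemma 4.1 and $|c_i|\le1$ give
$$\sup_zf_h(z)\le\sum_{i\le n}f_h(z_{h,i})+2\dim_{\lambda,n}(\mathcal F_h)/n+\lambda .$$
Sum over $h$ and use $n\lambda\ge\dim_{\lambda,n}(\mathcal F)$. Every policy then visits a bad state with probability at most $\Xi+3H\lambda$, where
$$\Xi=\mu(B_1)+\sum_{h<H}\sum_{i\le n}f_h(z_{h,i}).$$

The pairs $z_{h,i}$ are deterministic, and each state is bad with probability at most $p$. Hence $\mathbb E\,\Xi\le Hnp\le H\lambda\delta/2$. Markov's inequality completes the proof. ∎

*Proof of Lemma A.3.* Let $z_1,\dots,z_{n+1}$ be i.i.d. pairs. By monotonicity of $u_h$,
$$\mathbb E\,u_h(z_{n+1};z_1,\dots,z_n)\le\frac1n\sum_{i\le n}\mathbb E\,u_h(z_i;z_1,\dots,z_{i-1})\le\frac{\dim_{\lambda,n}(\mathcal F_h)}n .$$

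Put $J_t=\mathbb E_\mu\Psi(U_1^t)\in[0,1]$. We have $\Psi(x)\le7Lx$ for $x\ge0$, and
$$X_1\le\sum_h\rho_h^t(z_h)\le8L\sum_h\sum_lu_h(z_h;Z^{t,l}).$$
So the mean of $J_t$ given the earlier rounds is at most $\bar J:=56L^3H\lambda$.

Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\sum_tJ_t)\le\exp(2T\bar J)$. With probability at least $1-\delta/2$,
$$\mathbb E_\mu\Phi_1=\frac1T\sum_tJ_t\le2\bar J+\frac{\log(2/\delta)}T\le113L^3H\lambda .\qquad∎$$

### B.2 Lemmas for the Lower Bound

*Proof of Lemma A.4.* We prove $\mathrm{SubOpt}(\pi)\ge\gamma m\,e(\pi)/32$ in case (a). Case (b) loses at most a further factor of four.

*The track cannot be rejoined.* Suppose that directions $g_1,\dots,g_j$ lead from $b_0^*$ to $b_j^*$. Then
$$\sum_lg_l\equiv jg^*\pmod{m^2},\qquad\sum_lg_l^2\equiv jg^{*2}\pmod{m^3}.$$
In each congruence, both sides are nonnegative and smaller than the modulus. So both are equalities of integers. It follows that $\sum_l(g_l-g^*)^2=0$. Hence an agent that starts at $b_0^*$ and uses another direction receives no further reward.

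*Optimal values.* On the track, the largest probability of a marked tag is $p_*=\alpha+\gamma/2\le3/(8m)$. At a marked tag it is optimal to exit.

Let $W_j$ be the optimal remaining reward at $b_j^*$ with an unmarked tag, and let $W_0$ be its value at the start. Then $W_m=1/4$ and $W_{j-1}=p_*/2+(1-p_*)W_j$. Thus
$$W_j\ge\frac14,\qquad\frac12-W_j=\frac{(1-p_*)^{m-j}}4\ge\frac18 .$$

*Gaps.* The gap of an action is $V^*-Q^*$. By the performance difference identity, $\mathrm{SubOpt}(\pi)$ is the expected sum of the gaps along a trajectory of $\pi$.

A wrong start has gap at least $1/4$, since it yields at most $1/2$ in total. Now consider an agent on the track, before move $j$, with no marked tag so far. Exiting or changing direction has gap at least $1/4$. The move $(g^*,i,v)$ has gap
$$\frac\gamma2\Big(1-\mathbb 1\{i=i^*\}\frac{\langle v,\theta_j\rangle}k\Big)\Big(\frac12-W_j\Big)\ge\frac\gamma{16}\cdot\frac{\mathrm{Ham}(v,\theta_j)}k ,$$
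where $\mathrm{Ham}$ denotes Hamming distance.

Since $\gamma m/16\le1/4$, the gaps in any rehearsal sum to at least $\frac\gamma{16k}\sum_j\mathrm{Ham}(\hat\theta_j,\theta_j)$. This holds whether or not the policy leaves the track.

*Comparison with the real trajectory.* In the real MDP, a tag conditioned to be unmarked is uniform among the unmarked tags. So every rehearsal history has real probability at least $(1-p_*)^m\ge1/2$ times its rehearsal probability. All gaps are nonnegative, so
$$\mathrm{SubOpt}(\pi)\ge\frac12\cdot\frac{\gamma m}{16}\,e(\pi).\qquad∎$$

*Proof of Lemma A.5.* The *null MDP* is obtained by setting $\kappa\equiv0$. It does not depend on the hidden parameters. A *visit at level $j$* is a move number $j$ that lands in $b_j^*$.

*Step 1: an experiment in which exploration is blind.* Define the *ideal experiment* as follows.

- Draw $(b_0^*,g^*,i^*,\theta)$, and independently run the exploration phase in the null MDP.
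- For each $j$ and $x$, consider the first visit at level $j$ whose tag has the form $(x,\sigma)$. Set $\xi_j(x)=\sigma$ with probability $(1+\kappa)/2$ and $\xi_j(x)=-\sigma$ otherwise, where $\kappa$ is given by (4) for that visit. If there is no such visit, draw $\xi_j(x)$ uniformly. All these draws are independent.
- Reveal the reward determined by $b_0^*$, $g^*$ and $\xi$.

We compare this with the real experiment. Take as reference law the one under which $\xi$ is uniform and the data come from the null MDP. The real experiment has density $\prod(1+\kappa\,\sigma\xi_j(x))$, with the product taken over all visits. The ideal experiment has the same product restricted to first visits.

The two densities agree unless two visits at the same level share the same $x$. Call this event a *collision*. The total variation distance between the experiments is at most the ideal probability of a collision.

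In the ideal experiment, the number of episodes spent in the copy of $b_0^*$ has mean at most $K_0/R$. It exceeds $N:=100K_0/R$ with probability at most $1/100$. Each new $x$ is uniform given the past. So the probability of a collision among the first $\lfloor N\rfloor$ visits at some level is at most $mN^2/Y\le1/100$. The total variation distance is therefore at most $1/50$.

*Step 2: Assouad's argument in the ideal experiment.* Fix one coordinate of $\theta_j$. Condition on the exploration data, on $(b_0^*,g^*,i^*)$, and on all other coordinates of $\theta$. The chosen coordinate is still uniform. It influences the output and its rehearsal only through $\xi_j$.

Flipping the coordinate affects only visits at level $j$ that use arm $i^*$. For each of these, it changes the probability $(1+\kappa)/2$ by $\gamma/k$. We use
$$\mathrm{KL}\big(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b)\big)\le\frac{(a-b)^2}{b(1-b)}.$$

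- If $g=g^*$, then $b\in[\alpha/2,3\alpha/2]$ and $b(1-b)\ge\alpha/4$. The visit contributes at most $16m\gamma^2/k^2$.
- If $g\ne g^*$, then $b\in[3/8,5/8]$. The visit contributes at most $5\gamma^2/k^2$.

The triple $(b_j^*,g^*,i^*)$ is uniform and independent of the data. So move $j$ of a given episode is a visit with arm $i^*$ with probability at most $1/(|\mathcal B|I)$. It is such a visit and also has direction $g^*$ with probability at most $1/(|\mathcal B|Im)$.

The expected divergence between the two conditional laws of $\xi_j$ is thus at most
$$\frac{K}{|\mathcal B|I}\Big(5+\frac{16m}m\Big)\frac{\gamma^2}{k^2}\le\frac{21}{168}=\frac18 .$$
By Pinsker's and Jensen's inequalities, their expected total variation distance is at most $1/4$. Any estimate of the coordinate is therefore wrong with probability at least $3/8$.

Averaging over coordinates gives $\mathbb E\,e(\hat\pi)\ge3/8$ in the ideal experiment. Step 1 transfers this bound to the real experiment with a loss of at most $1/50$. ∎

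## Appendix C. Auxiliary Lemmas

**Lemma C.1.** The following standard facts are used above.

1. *(Hoeffding's lemma.)* If $X$ takes values in an interval of length $\ell$, then $\mathbb Ee^{\tau(X-\mathbb EX)}\le e^{\tau^2\ell^2/8}$ for every real $\tau$.
2. *(Ville's inequality.)* If $(M_j)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\sup_jM_j\ge x)\le1/x$ for every $x>0$.
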